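# The Extensionality of Locally Stratified Higher-Order Logic Programs: A Threshold at Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rondogiannis and Symeonidou (2017) proved that the well-founded model of the ground instantiation of a stratified higher-order logic program is extensional in the sense of Bezem. They left the case of locally stratified programs open. We settle it for their language $\mathcal H$, in which the arguments of a clause head are distinct variables and local stratification constrains all ground instances of the clauses. Counting Booleans and relations on individuals as order one, we prove that every locally stratified program of order at most four is extensional, and we give one of order five that is not. Our main theorem applies at every order: a locally stratified program is extensional whenever its predicates of order five or more have no cyclic dependency through negation. This strictly strengthens the theorem on stratified programs, and the bound on the order cannot be improved.

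## 1 Introduction

A higher-order logic program is *extensional* if its predicates cannot distinguish arguments that denote the same relation. The study of this property goes back to Wadge (1991) and Bezem (1999; 2001). Bezem evaluates a program through its ground instantiation. He showed that, for negation-free programs obeying a suitable syntactic restriction, the least model obtained in this way is extensional.

Negation complicates matters. The ground instantiation has an extensional infinite-valued model, but its stable models need not be extensional (Rondogiannis and Symeonidou 2018). Its well-founded model can fail as well, although it is extensional when the program is stratified (Rondogiannis and Symeonidou 2017). Another line of work obtains extensionality by construction, by interpreting types as spaces of functions (Charalambidis et al. 2014; 2018; 2026; Bogaerts et al. 2024). These are different semantics, and they do not tell us when the ordinary well-founded model of the ground instantiation is extensional. To our knowledge, the theorem on stratified programs is the strongest existing answer to that question.

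Its hypothesis is restrictive. It excludes even the definition of complement, `compl R X ← ∼(R X)`, because `R` can be instantiated by a term that starts with `compl`. The natural candidate for a larger class is that of *locally* stratified programs. At the end of their Section 7, Rondogiannis and Symeonidou (2017) report having found neither a proof nor a counterexample for this class. We resolve their question, with the following results:

- There is a locally stratified program of order five whose well-founded model is not extensional (Theorem 1).
- In every locally stratified program, extensionality holds at all types of order at most four (Theorem 2).
- A locally stratified program of any order is extensional if its predicates of order at least five have no cyclic dependency through negation (Theorem 3). This is our main result, and it contains the theorem on stratified programs.
- At every order, programs that are stratified in the different sense of Bogaerts et al. (2024) are extensional, provided that all their predicate variables are formal parameters (Corollary 1).

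Section 2 gives an informal overview. Sections 3 and 4 recall the language and its semantics. Section 5 presents the counterexample and Section 6 the positive results. Section 7 discusses their limits. The appendices contain the proofs.

## 2 An Intuitive Overview

Consider the propositional programs $\{a\leftarrow a,\ b\leftarrow{\sim}a\}$ and $\{b\leftarrow b,\ a\leftarrow{\sim}b\}$. Both are stratified, with models $\{b\}$ and $\{a\}$ respectively, and their immediate consequence operators agree on these two sets. Suppose that we express the operators as predicates, in a program where no other subset of $\{a,b\}$ has a name. The two predicates are then extensionally equal, but a fixed-point predicate distinguishes them.

To keep such a program locally stratified, the case distinction between $a$ and $b$ must be visible in its dependency graph. An equality test is not visible there, since a ground clause creates dependencies even when its test fails. Selectors such as `fst X Y ← X` are visible, since they discard an argument. A selector has order two, a set of selectors has order three, an operator on such sets has order four, and the fixed-point predicate has order five.

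The main work is to prove that nothing similar happens at a lower order. Two equal predicates may still inspect different arguments and use negation differently. We compare them on a mixed tuple of arguments, chosen according to the ranks of those arguments in the dependency graph. This is possible because an argument of order at most two has a least rank that is attained on every input, once the input's own dependencies are removed. A second argument then shows that any remaining failure of extensionality requires a cycle through negation among predicates of order at least five.

## 3 The Syntax of $\mathcal H$

We use the language of Rondogiannis and Symeonidou (2017). Its base types are $\iota$, for individuals, and $o$, for truth values. Predicate types $\pi$ and argument types $\rho$ are given by
$$\pi ::= o\mid \rho\to\pi,\qquad \rho ::= \iota\mid\pi .$$

Terms of type $\iota$ are ordinary first-order terms. A term of predicate type is a well-typed application $h\,E_1\cdots E_j$, with $j\ge0$, where $h$ is a predicate constant or variable. We say that the term *starts with* $h$. An *atom* is a term of type $o$. A *literal* is an atom, a negated atom ${\sim}A$, or an equality $E\approx E'$ between terms of type $\iota$.

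**Definition 1.** A *clause* has the form $p\,V_1\cdots V_n\leftarrow L_1,\dots,L_m$, where the head is an atom, $p$ is a predicate constant, the $V_i$ are distinct variables, and the $L_j$ are literals. The $V_i$ are its *formal parameters*, and its other variables are *local*. A *program* is a finite set of clauses.

Given a program $\mathsf P$, let $U_\rho$ be the set of ground terms of type $\rho$ built from its symbols. The *ground instantiation* $\mathsf{Gr(P)}$ is obtained by replacing the variables of each clause with such terms in all well-typed ways.

We measure order as Charalambidis et al. (2025) do.

**Definition 2.** The *order* of a type is given by
$$\mathrm{ord}(\iota)=0,\qquad \mathrm{ord}(o)=1,\qquad \mathrm{ord}(\rho\to\pi)=\max\{\mathrm{ord}(\rho)+1,\ \mathrm{ord}(\pi)\}.$$
A term has the order of its type. The order of a program is the largest order of its predicate constants.

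## 4 The Semantics of $\mathcal H$

The *dependency graph* of $\mathsf P$ has the ground atoms as vertices. Each clause of $\mathsf{Gr(P)}$ contributes a positive edge from its head to every unnegated body atom, and a negative edge to every negated one. An atom $A$ *depends on* $B$ if there is a possibly empty path from $A$ to $B$. It does so *through negation* if some such path contains a negative edge.

**Definition 3** (Przymusinski 1988; Rondogiannis and Symeonidou 2018). A program is *locally stratified* if its ground atoms can be assigned countable ordinals, called *strata*, that do not increase along positive edges and strictly decrease along negative edges.

For comparison, a program is *stratified* if its predicate constants can be numbered as follows. In a clause for $p$, a body atom starting with a constant $q$ requires $\mathit{stratum}(q)\le\mathit{stratum}(p)$, strictly if the atom is negated. A body atom starting with a variable of type $\pi$ imposes the same requirement on every constant $q$ with a type $\rho_1\to\cdots\to\rho_n\to\pi$, $n\ge0$. Giving each ground atom the number of the constant it starts with then yields a local stratification (Rondogiannis and Symeonidou 2017, Lemma 2).

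Let $M$ be the well-founded model of $\mathsf{Gr(P)}$, where a ground equality is true exactly when its two sides are identical. We need only the following classical fact about it.

**Fact 1** (Van Gelder et al. 1991). *If $\mathsf P$ is locally stratified, then $M$ is two-valued, and it is both the perfect model and the unique stable model of $\mathsf{Gr(P)}$. In particular, a ground atom is true exactly when it has a finite derivation from those clauses of $\mathsf{Gr(P)}$ whose negative literals and equalities are true in $M$.*

**Definition 4** (Bezem 1999). *Extensional equality* $\cong_\rho$ on $U_\rho$ is defined by induction on types:

1. $E\cong_\iota E'$ if $E=E'$;
2. $E\cong_o E'$ if $M(E)=M(E')$;
3. $E\cong_{\rho\to\pi}E'$ if $E\,T\cong_\pi E'\,T'$ whenever $T\cong_\rho T'$.

The model $M$, and also the program, is *extensional* if every $\cong_\rho$ is reflexive.

Rondogiannis and Symeonidou also put negative literals and equalities in the domain of $o$. These cannot be arguments, so omitting them does not affect extensionality. Each $\cong_\rho$ is symmetric, by induction on $\rho$.

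We also use *pointwise equality*. For ground terms of the same predicate type, $E\equiv E'$ means that $M(E\,\bar T)=M(E'\,\bar T)$ for every full tuple $\bar T$ of ground arguments. At type $\iota$, the relation $\equiv$ is identity.

## 5 Non-Extensionality at Order Five

Let $\tau_2=o\to o\to o$, $\ \tau_3=\tau_2\to o$ and $\tau_4=\tau_2\to\tau_3\to o$. The type $\tau_i$ has order $i$.

**Example 1.** In the following program, `X` and `Y` have type $o$, while `B`, `R` and `Q` have types $\tau_2$, $\tau_3$ and $\tau_4$ respectively.

```
fst X Y ← X
snd X Y ← Y
nfst R  ← ∼(R fst)
nsnd R  ← ∼(R snd)
p B R   ← B (R fst) (nfst R)
q B R   ← B (nsnd R) (R snd)
s Q B   ← Q B (s Q)
```

The predicates `p` and `q` are the two operators of Section 2, with the Church Booleans `fst` and `snd` in the roles of $a$ and $b$. The only constant of order five is `s`. Its clause adapts the clause `s Q ← Q (s Q)` from the counterexample of Rondogiannis and Symeonidou (2017). Their example has a ground cycle through negation and an undefined atom, whereas this one has neither.

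**Theorem 1.** *The program of Example 1 has order five and is locally stratified with three strata. Its well-founded model is not extensional.*

## 6 Extensionality of Locally Stratified Programs

The next result places no bound on the order of the program itself or of its local variables.

**Theorem 2.** *Let $\mathsf P$ be locally stratified. At every argument type of order at most four, $\cong$ coincides with $\equiv$ and is therefore reflexive. In particular, every locally stratified program of order at most four is extensional.*

**Example 2.** The program below has order three. Here `R` has type $\iota\to o$, and `edge` is a finite graph defined by equalities.

```
lfp Q X   ← Q X (lfp Q)
step X R  ← (X≈a)
step X R  ← edge Y X, R Y
compl R X ← ∼(R X)
```

The term `compl (lfp step)` denotes the vertices that are unreachable from `a`. The last clause prevents stratification. However, `step` is the only ground term that can replace `Q`, so counting the occurrences of `compl` in a ground atom gives a local stratification. By Theorem 2, the program is extensional.

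For programs of higher order, it is enough to stratify the predicates that Theorem 2 does not cover.

**Definition 5.** A program is *stratified above order $k$* if it is locally stratified and its predicate constants of order greater than $k$ can be given natural numbers $\ell(p)$ with the following property. For any such constants $p$ and $q$, if a ground atom starting with $p$ depends through negation on a ground atom starting with $q$, then $\ell(q)<\ell(p)$.

**Theorem 3 (Main theorem).** *The well-founded model of every program that is stratified above order four is extensional.*

A stratified program satisfies Definition 5 already for $k=0$, with $\ell=\mathit{stratum}$. Theorem 3 therefore contains Theorem 2 of Rondogiannis and Symeonidou (2017), and Example 2 shows that it covers more programs. The program of Example 1 is stratified above order five, since it has no constants of greater order. Hence four cannot be replaced by five.

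Alternatively, one can restrict how predicates of high order are passed as arguments.

**Theorem 4.** *Let $\mathsf P$ be locally stratified. Suppose that its predicate constants of order at least five can be given natural numbers $\ell(p)$ such that, in each clause for such a constant $p$:*

1. *every local variable has order at most four;*
2. *every constant $q$ of order at least five in the body satisfies $\ell(q)\le\ell(p)$, with strict inequality if $q$ occurs inside an argument.*

*Then $\mathsf P$ is extensional.*

Bogaerts et al. (2024) introduced another notion of stratification, which we call *argument stratification* to keep the two apart. It asks for a numbering $S$ of all predicate constants such that $S(q)\le S(p)$ whenever $q$ occurs in the body of a clause for $p$. The inequality must be strict if $q$ occurs in a negative literal or inside an argument. This notion allows `compl`, but not `lfp`.

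**Corollary 1.** *An argument-stratified program of any order that has no local predicate variables is locally stratified and extensional.*

## 7 The Limits of Local Stratification

By Theorem 2, the counterexample has the least possible order. It also has the least possible number of strata.

**Proposition 1.** *A program of any order that has a local stratification with at most two strata is extensional.*

Our positive results rely on Definition 3 covering all of $\mathsf{Gr(P)}$, including the clauses that contain a false equality. This is the convention of Rondogiannis and Symeonidou. If such clauses are discarded before local stratification is tested, extensionality already fails at order three:

```
p X R ← (X≈a), R a          q X R ← (X≈a), ∼(R b)
p X R ← (X≈b), ∼(R a)       q X R ← (X≈b), R b
s Q X ← Q X (s Q)
```

The only ground terms of type $\iota\to o$ are `s p` and `s q`, which denote $\{b\}$ and $\{a\}$. The predicates `p` and `q` agree on both, so `s` is not extensional. The well-founded model of this program is two-valued. Thus two-valuedness cannot replace local stratification in Theorem 2.

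By Fact 1, our theorems apply equally to the perfect model and to the unique stable model. The conditions of Theorems 3 and 4 are sufficient, and we do not claim that they are necessary. It would be interesting to determine exactly which types of order at least five admit a locally stratified counterexample.

## Appendix A. Proof of Theorem 1

Inspection of the types in Example 1 gives
$$U_{\tau_2}=\{\mathtt{fst},\mathtt{snd}\},\qquad U_{\tau_3}=\{\mathtt{s\ p},\ \mathtt{s\ q}\},\qquad U_{\tau_4}=\{\mathtt p,\mathtt q\}.$$
Every ground atom is the head of exactly one ground clause, and that clause has exactly one body literal.

*Local stratification.* The four atoms that start with `s` have the following paths, where `⇝` marks a negative edge.

```
s p fst → p fst (s p) → fst (s p fst) (nfst (s p)) → s p fst
s q snd → q snd (s q) → snd (nsnd (s q)) (s q snd) → s q snd
s p snd → p snd (s p) → snd (s p fst) (nfst (s p)) → nfst (s p) ⇝ s p fst
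s q fst → q fst (s q) → fst (nsnd (s q)) (s q snd) → nsnd (s q) ⇝ s q snd
```

Every other atom reaches one of these four through at most one negative edge:

- An atom starting with `nfst` or `nsnd` does so in one step.
- An atom starting with `p` or `q` reaches, in two positive steps, an atom starting with `s`, `nfst` or `nsnd`.
- An atom starting with `fst` or `snd` has a positive edge to a proper subterm, so induction on size applies.

Hence no path has more than two negative edges. Assigning to each atom the number of negative edges on its unique infinite path gives a local stratification with three strata.

*Non-extensionality.* The atoms `s p fst` and `s q snd` have no finite derivation, so they are false. Consequently `s p snd` and `s q fst` are true. For each $R\in U_{\tau_3}$, the atoms $R\ \mathtt{fst}$ and $R\ \mathtt{snd}$ thus have opposite values. It follows that
$$M(\mathtt{nfst}\ R)=M(R\ \mathtt{snd}),\qquad M(\mathtt{nsnd}\ R)=M(R\ \mathtt{fst}),$$
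and therefore
$$M(\mathtt p\ B\ R)=M(R\ B)=M(\mathtt q\ B\ R)\qquad(B\in U_{\tau_2},\ R\in U_{\tau_3}).$$

The predicates `fst` and `snd` compute the two projections, and both truth values occur. So $\cong_{\tau_2}$ is the identity relation. Since `s p` and `s q` differ on `fst`, the relation $\cong_{\tau_3}$ is also the identity. The last display now gives $\mathtt p\cong\mathtt q$. As $\mathtt{s\ p}\not\cong\mathtt{s\ q}$, we conclude that $\mathtt s\not\cong\mathtt s$. ∎

## Appendix B. Proof of Theorem 2

Fix a locally stratified program $\mathsf P$. We first introduce tools that the later appendices also use.

**Quotations.** For every ground term $T$ of order one, add a new symbol $\ulcorner T\urcorner$ of the same type, called its *quotation*. It will have the truth values of $T$ but no dependencies.

Outside the clauses of $\mathsf P$, terms are now built from the symbols of $\mathsf P$, quotations and predicate variables. A term is *closed* if it has no variables. The word *ground* keeps its meaning, so ground terms contain no quotations. All terms of type $\iota$ are ground, and hence any term that starts with a quotation is closed. An atom is *over* a set of variables if all its variables belong to that set.

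Let $E^\circ$ be $E$ with its quotation marks removed. A closed literal $L$ has the truth value of $L^\circ$ in $M$. For closed terms, $E\equiv E'$ means $E^\circ\equiv E'^\circ$.

A *probe* is a quotation or a ground term of type $\iota$. For every closed term $T$ of order at most one, there is a probe $x$ with $x^\circ=T^\circ$.

**Clauses of an atom.** Let $A=p\,E_1\cdots E_n$ be an atom starting with a predicate constant of $\mathsf P$. An *$A$-clause* is obtained from a clause for $p$ by substituting the $E_i$ for its formal parameters and ground terms for its local variables. The unnegated and negated atoms in its body are *positive* and *negative successors* of $A$. An atom starting with a variable or a quotation has no successors. This extends the dependency graph to all atoms.

Because formal parameters are distinct variables, we have the following *lifting property*.

> If $A$ starts with a predicate constant and $\eta$ is a substitution, then the $A\eta$-clauses are exactly the images under $\eta$ of the $A$-clauses. The same holds for the operation $(\cdot)^\circ$.

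The equalities in an $A$-clause are ground, so neither operation changes them. If $A$ is closed and some $A$-clause has a true body, then $A$ is true, because $M$ is a model.

**Ranks.** For a closed atom $A$, define
$$\mathrm{rk}(A)=\sup\{\mathrm{rk}(B)+1 : A\text{ depends on }B\text{ through negation}\}.$$
This recursion is well founded, because by lifting $B^\circ$ lies in a lower stratum than $A^\circ$. Ranks do not increase along edges, and they strictly decrease along negative edges.

**Heights.** Let $X_0$ consist of the true atoms that start with a quotation. Obtain $X_{n+1}$ from $X_n$ by adding every closed atom $A$ that has an $A$-clause whose body is true and whose unnegated body atoms lie in $X_n$.

All members of these sets are true. Conversely, every true closed atom $A$ belongs to some $X_n$, by induction on the derivation of $A^\circ$ from Fact 1. Indeed, either $A\in X_0$, or the last clause of that derivation lifts to an $A$-clause.

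The *height* $\mathrm{ht}(A)$ is the least $n$ with $A\in X_n$. A true closed atom $A$ starting with a predicate constant therefore has a *supporting clause*: an $A$-clause whose body is true and whose unnegated body atoms have smaller height.

The first lemma isolates the usual induction step on derivations, as used by Bezem (1999) and by Rondogiannis and Symeonidou (2017).

**Lemma 1.** *Let $A$ be an atom that does not start with a variable, and let $\eta,\eta'$ substitute closed terms for its variables. If $A\eta$ is true and $A\eta'$ is false, then $A$ has either*

1. *a positive successor $B$ with $B\eta$ true, $B\eta'$ false and $\mathrm{ht}(B\eta)<\mathrm{ht}(A\eta)$, or*
2. *a negative successor $B$ with $B\eta$ false and $B\eta'$ true.*

*Proof.* The atom $A$ is not closed, so it starts with a predicate constant. Lift a supporting clause of $A\eta$ to an $A$-clause. The image of this $A$-clause under $\eta'$ has a false head, and hence a false body literal. That literal is not an equality, since equalities are unchanged. The atom of the corresponding literal of the $A$-clause is the required $B$. ∎

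Next, terms that are never reached do not affect truth values.

**Lemma 2.** *Let $\eta,\eta'$ substitute closed terms for the variables $W_1,\dots,W_r$, and let $B$ be an atom over these variables. If $B\eta$ depends on no atom of the form $\eta(W_i)\,\bar T$, then $B\eta$ and $B\eta'$ have the same value.*

*Proof.* Choose a counterexample $B$ that minimizes first $\mathrm{rk}(B\eta)$, and then the height of whichever of $B\eta$ and $B\eta'$ is true. By the hypothesis, $B$ does not start with a variable.

Lemma 1, with $\eta$ and $\eta'$ in the appropriate order, gives a successor $B'$ whose two instances have different values. Since $B'\eta$ is a successor of $B\eta$, the atom $B'$ is another counterexample. If the edge is negative, its rank is smaller. If the edge is positive, its rank is no larger and its true instance has smaller height. Both cases contradict the choice of $B$. ∎

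**Lemma 3.** *Let $E$ be a closed term of predicate type and of order at most two. For every full tuple $\bar x$ of probes and every full tuple $\bar T$ of closed arguments,*
$$\mathrm{rk}(E\,\bar x)\le\mathrm{rk}(E\,\bar T).$$

*Proof.* Let $\sqsubseteq$ be the least relation between closed terms of equal type such that:

- $x\sqsubseteq T$ for every probe $x$ and closed term $T$;
- $p\sqsubseteq p$ for every predicate constant $p$;
- $D_1D_2\sqsubseteq D_1'D_2'$ whenever $D_1\sqsubseteq D_1'$ and $D_2\sqsubseteq D_2'$.

This relation is reflexive, and $E\,\bar x\sqsubseteq E\,\bar T$.

Suppose that $A\sqsubseteq A'$ and that $B$ is a successor of $A$. Then $A=p\,\bar D$ and $A'=p\,\bar D'$, with $D_j\sqsubseteq D'_j$ for all $j$. Write $B=K\theta$, where $K$ is a body atom of a clause for $p$ and $\theta$ produces the $A$-clause in question. Let $\theta'$ send the formal parameters to $\bar D'$ and agree with $\theta$ on local variables. Then $K\theta'$ is a successor of $A'$ of the same sign. Moreover, $K\theta\sqsubseteq K\theta'$ by induction on $K$, since every subterm of type $\iota$ is instantiated to a probe.

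Thus every path from $A$ is matched by a path from $A'$ with the same signs and with $\sqsubseteq$-related endpoints. Induction on $\mathrm{rk}(A')$ now gives $\mathrm{rk}(A)\le\mathrm{rk}(A')$. ∎

In particular, $\mathrm{rk}(E\,\bar x)$ does not depend on the probes $\bar x$. When a full tuple of probes exists, we denote this rank by $\mathrm{rk}(E)$. Lemmas 2 and 3 give the following principle.

> **(R)** In the setting of Lemma 2, if every $\mathrm{rk}(\eta(W_i))$ is defined and exceeds $\mathrm{rk}(B\eta)$, then $B\eta$ and $B\eta'$ have the same value.

**Substitutive types.** For a term $E$ over a single variable $V$, write $E[F]$ for $E\{V/F\}$. An atom $A$ over $V$ *separates* $F$ and $G$ if $A[F]$ and $A[G]$ have different values. In that case $A^\circ$ separates them too.

A predicate type is *substitutive* if no atom separates two pointwise equal ground terms of that type. In a closed atom, an argument of substitutive type can thus be replaced by a pointwise equal closed term without changing the truth value.

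**Lemma 4.** *If all predicate types of order less than $d$ are substitutive, then $\cong$ coincides with $\equiv$ at all argument types of order at most $d$. In particular, $M$ is extensional if all predicate types are substitutive.*

*Proof.* We use induction on types, the case of $\iota$ being trivial. Let $E,E'$ have a predicate type of order at most $d$. By the induction hypothesis, $E\cong E'$ says that $M(E\,\bar T)=M(E'\,\bar T')$ whenever $T_i\equiv T'_i$ for all $i$. Taking $\bar T=\bar T'$ gives $E\equiv E'$. Conversely, if $E\equiv E'$, then replacing one argument at a time gives $M(E\,\bar T)=M(E\,\bar T')=M(E'\,\bar T')$. ∎

The central step is the following lemma.

**Lemma 5.** *Every predicate type of order at most three is substitutive.*

*Proof.* We use induction on the type $\rho=\rho_1\to\cdots\to\rho_k\to o$. The predicate types among the $\rho_i$ have order at most two, and they are substitutive by the induction hypothesis. Suppose that some atom over $V:\rho$ separates two ground terms $F\equiv G$.

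**Step 1: A minimal separating atom.** Consider the pairs $(\mathrm{rk}(A[F]),\mathrm{rk}(A[G]))$ for all separating atoms $A$, with quotations allowed. Choose a pair $(\alpha,\beta)$ that is minimal in the componentwise order. Among the separating atoms with this pair, choose $A$ whose true instance has the least height $n$. After exchanging $F$ and $G$ if necessary, $A[F]$ is true and $A[G]$ is false.

The choice has two consequences for any separating atom $A'$ with $\mathrm{rk}(A'[F])\le\alpha$ and $\mathrm{rk}(A'[G])\le\beta$:

- **(M1)** Both inequalities are equalities.
- **(M2)** The true instance of $A'$ has height at least $n$.

If $A$ did not start with $V$, Lemma 1 would give a negative successor violating (M1) or a positive successor violating (M2). Hence $A=V\,E_1\cdots E_k$. Put $F_i=E_i[F]$ and $G_i=E_i[G]$.

**Step 2: A mixed tuple of arguments.** Suppose that $F_i\not\equiv G_i$. Then $\rho_i$ is a predicate type, and $E_i\,\bar x$ is separating for some tuple of probes $\bar x$. In particular, $\mathrm{rk}(F_i)$ and $\mathrm{rk}(G_i)$ are defined. Divide these indices into two sets:
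$$I=\{i: F_i\not\equiv G_i,\ \mathrm{rk}(G_i)\le\beta\},\qquad J=\{i: F_i\not\equiv G_i,\ \mathrm{rk}(G_i)>\beta\}.$$
Applying (M1) to $E_i\,\bar x$ shows that
$$\mathrm{rk}(F_i)\ge\alpha\qquad(i\in I).\tag{1}$$

Let $H_i=G_i$ for $i\in I$, and $H_i=F_i$ for all other $i$.

The atom $A[G]=G\,G_1\cdots G_k$ is false and has rank $\beta$. By (R), it stays false when $G_i$ is replaced by $F_i$ for all $i\in J$ simultaneously. For $i\notin I\cup J$ we have $F_i\equiv G_i$, so the induction hypothesis lets us replace these arguments as well. Hence $G\,H_1\cdots H_k$ is false. Since $F\equiv G$,
$$F\,H_1\cdots H_k\text{ is false.}\tag{2}$$

Take fresh variables $W_i$ for $i\in I$, and put
$$\eta=\{W_i/F_i : i\in I\},\qquad \eta'=\{W_i/G_i : i\in I\}.$$
By (1) and (R), every atom $B$ over $\bar W$ satisfies
$$\mathrm{rk}(B\eta)<\alpha\ \Longrightarrow\ B\eta\text{ and }B\eta'\text{ have the same value.}\tag{3}$$

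**Step 3: A failure of smaller height.** Call an atom $B$ over $\bar W$ *bad* if $B\eta$ is true, $B\eta'$ is false and $\mathrm{rk}(B\eta)\le\alpha$. By Lemma 1 and (3), a bad atom that does not start with a variable has a bad successor whose $\eta$-instance has smaller height.

Let $B_0=F\,D_1\cdots D_k$, where $D_i=W_i$ for $i\in I$ and $D_i=F_i$ otherwise. Then $B_0\eta=A[F]$, and $B_0\eta'$ is the atom in (2). So $B_0$ is bad, starts with a predicate constant, and satisfies $\mathrm{ht}(B_0\eta)=n$.

Choose a bad atom $B$ for which $m=\mathrm{ht}(B\eta)$ is least. It follows that $m<n$ and that
$$B=W_i\,T_1\cdots T_r\qquad\text{for some }i\in I.$$
Each $T_j$ has order at most one, so we can choose probes $x_j$ with $x_j^\circ=(T_j\eta')^\circ$.

**Step 4: The atom $F_i\,\bar x$ is true and has height at most $m$.** For each $T_j$ of predicate type, take a fresh variable $Y_j$ of that type. If $T_j$ has type $\iota$, let $Y_j$ stand for the ground term $T_j=x_j$.

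For an atom $K$ over these fresh variables, write $K\langle\bar T\rangle$ and $K\langle\bar x\rangle$ for the results of substituting the $T_j$ and the $x_j$. By the choice of the probes,
$$K\langle\bar x\rangle\text{ and }K\langle\bar T\rangle\eta'\text{ have the same value.}\tag{4}$$

Call $K$ *admissible* if $K\langle\bar T\rangle\eta$ is true, has rank at most $\alpha$, and has height $h\le m$, where $h=m$ is allowed only if $K$ starts with a predicate constant. We prove by induction on $h$ that, for admissible $K$, the atom $K\langle\bar x\rangle$ is true and has height at most $h$.

*Case 1: $K$ starts with a variable or a quotation.* Then $h<m$, so $K\langle\bar T\rangle$ is not bad. Hence $K\langle\bar T\rangle\eta'$ is true, and by (4) so is $K\langle\bar x\rangle$. The latter atom starts with a quotation, so its height is $0$.

*Case 2: $K$ starts with a predicate constant.* Lift a supporting clause of $K\langle\bar T\rangle\eta$ to a $K$-clause, and consider its body.

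- Each unnegated atom $K'$ is admissible, with a height smaller than $h$. By induction, $K'\langle\bar x\rangle$ is true and has height less than $h$.
- For each literal ${\sim}K'$, the atom $K'\langle\bar T\rangle\eta$ is false and has rank less than $\alpha$. By (3) and (4), $K'\langle\bar x\rangle$ is false.
- The equalities are ground and true.

Substituting $\bar x$ in this clause shows that $K\langle\bar x\rangle\in X_h$. This completes the induction.

Since $F_i\not\equiv G_i$, the term $E_i$ is not closed, so it starts with $V$ or with a predicate constant. In either case $F_i$ starts with a predicate constant. Therefore $K=F_i\,Y_1\cdots Y_r$, for which $K\langle\bar T\rangle\eta=B\eta$, is admissible. This proves the assertion of Step 4.

**Step 5: The contradiction.** Consider the atom $A'=E_i\,\bar x$ over $V$.

Its instance $A'[F]=F_i\,\bar x$ is true and has height at most $m<n$. By Lemma 3, its rank is at most $\mathrm{rk}(B\eta)\le\alpha$.

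Its instance $A'[G]=G_i\,\bar x$ has the value of $B\eta'$, so it is false. Its rank is at most $\beta$, because $i\in I$.

Thus $A'$ violates (M2). ∎

**Proof of Theorem 2.** The first assertion follows from Lemma 5 and from Lemma 4 with $d=4$. A ground term of predicate type has order at most that of the constant it starts with. Hence, in a program of order at most four, $U_\rho$ is empty for all types $\rho$ of greater order, and the second assertion follows. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 1

The program is again locally stratified, and all terms in this appendix are free of quotations. The next lemma uses a device from the extensionality proof of Rondogiannis and Symeonidou (2017), namely instantiating only the leading occurrence of a variable.

**Lemma 6.** *Let $F\equiv G$ be ground, and let $A$ be an atom over $V$ with $A[F]$ true and $A[G]$ false. There are atoms $B$ and $C$ over $V$ such that $A[F]$ depends on $B[F]$, $\ C$ is a negative successor of $B$, $\ C[F]$ is false, and $C[G]$ is true.*

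*Proof.* We use induction on $\mathrm{ht}(A[F])$. If $A=V\,\bar E$, replace it by $F\,\bar E$. This leaves $A[F]$ unchanged, and it preserves the value of $A[G]$ because $F\equiv G$. We may therefore apply Lemma 1. If it gives a negative successor, take this as $C$ and put $B=A$. If it gives a positive successor, apply the induction hypothesis to that successor. ∎

**Proof of Theorem 3.** By Lemma 4, it suffices to show that every predicate type is substitutive. Suppose otherwise. Choose a non-substitutive type $\rho$ of least order, and ground terms $F\equiv G$ of type $\rho$ that are separated by some atom.

Call a term $E$ over $V$ *invariant* if $E[F]\equiv E[G]$. Ground terms are invariant. Call a predicate constant $p$ *critical* if some separating atom $p\,E_1\cdots E_n$ has only invariant arguments. Both notions are symmetric in $F$ and $G$.

Every critical constant has order at least five. Otherwise its arguments would have order at most three, and Lemma 5 would let us replace each $E_i[F]$ by $E_i[G]$ without changing the truth value.

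*Claim 1. If every subterm of $E$ that starts with a critical constant is ground, then $E$ is invariant.*

We use induction on $E$, and may assume that $E$ is not ground. Then $E=h\,E_1\cdots E_j$, where $h$ is $V$ or a non-critical constant. The $E_i$ are invariant by induction. Let $\bar T$ be ground arguments that complete $E$ to an atom.

If $h$ is a non-critical constant, then $E\,\bar T$ is not separating, by definition. If $h=V$, the $E_i$ have order less than that of $\rho$. The choice of $\rho$ and the relation $F\equiv G$ then give
$$M(F\ \bar E[F]\ \bar T)=M(F\ \bar E[G]\ \bar T)=M(G\ \bar E[G]\ \bar T).$$
In both cases $E$ is invariant.

*Claim 2. If $C$ is separating, then $C[F]$ depends on an atom that starts with a critical constant.*

Let $S_1,\dots,S_r$ be the maximal occurrences in $C$ of subterms that start with a critical constant. Replace them with distinct fresh variables $W_1,\dots,W_r$, obtaining an atom $C_0$. Put
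$$\eta=\{W_j/S_j[F] : j\le r\},\qquad \eta'=\{W_j/S_j[G] : j\le r\}.$$
By Claim 1, the atom $C_0\eta'$ is invariant. Its two instances are $C_0[F]\eta'$ and $C[G]$, so these have the same value. On the other hand, $C_0[F]\eta=C[F]$, and $C$ is separating.

Thus $C_0[F]\eta$ and $C_0[F]\eta'$ have different values. By Lemma 2, $C[F]$ depends on an atom of the form $S_j[F]\,\bar T$. This proves Claim 2.

Since a separating atom exists, Claim 2 shows that a critical constant exists. Choose a critical constant $p$ with $\ell(p)$ least, and a separating atom $A$ that starts with $p$. By symmetry we may assume that $A[F]$ is true.

By Lemma 6, $A[F]$ depends through negation on $C[F]$ for some separating atom $C$. By Claim 2, it therefore depends through negation on a ground atom that starts with a critical constant $q$. Both $p$ and $q$ have order at least five, so Definition 5 gives $\ell(q)<\ell(p)$. This contradicts the choice of $p$. ∎

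**Proof of Proposition 1.** If $M$ is not extensional, Lemma 4 provides ground terms $F\equiv G$ and an atom $A$ with $A[F]$ true and $A[G]$ false. Obtain $B$ and $C$ from Lemma 6. Apply that lemma again to $C$, with $F$ and $G$ exchanged, to obtain $B'$ and $C'$.

There is then a negative edge from $B[G]$ to $C[G]$, a path from $C[G]$ to $B'[G]$, and a negative edge from $B'[G]$ to $C'[G]$. This requires at least three strata. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Application preserves $\cong$, so it suffices to prove $p\cong p$ for every predicate constant $p$. Theorem 2 covers the constants of order at most four. For the others we use induction on $k=\ell(p)$.

Suppose that the assertion fails at $k$. Then there is a pair of ground atoms $(p\,\bar E,\ p\,\bar E')$ with different values, where $\ell(p)=k$ and $E_i\cong E'_i$ for all $i$. Among all such pairs, minimize first the larger of the two ranks, and then the height of the true member. By symmetry, let $p\,\bar E$ be true.

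A supporting clause for $p\,\bar E$ arises from a clause of $\mathsf P$ by a ground substitution $\theta$. Let $\theta'$ send the formal parameters to $\bar E'$ and agree with $\theta$ on the local variables. Then $\theta(V)\cong\theta'(V)$ for every variable $V$ of the clause. For local variables, this follows from condition 1 and Theorem 2.

Since $p\,\bar E'$ is false, some body literal is true under $\theta$ and false under $\theta'$. It is not an equality, because the two substitutions agree on individual variables. Let its atom be $K=h\,T_1\cdots T_r$.

By condition 2, Theorem 2 and the induction hypothesis, every predicate constant in the $T_j$ is extensionally equal to itself. Hence $T_j\theta\cong T_j\theta'$ for all $j$. If $h$ were a variable, a constant of order at most four, or a constant with $\ell(h)<k$, then $K\theta$ and $K\theta'$ would have the same value.

So $\ell(h)=k$, and $(K\theta,K\theta')$ is another pair of the kind considered. If the literal is negative, both ranks have decreased. If it is positive, neither rank has increased and the true member has smaller height. Either case contradicts minimality. ∎

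**Proof of Corollary 1.** The two conditions of Theorem 4 hold with $\ell=S$. It remains to prove local stratification, for which we use the reducibility method of Tait (1967).

Call a ground atom *safe* if no path from it has infinitely many negative edges. Every ground term of type $\iota$ is safe. A ground term of type $\rho\to\pi$ is safe if its application to every safe term of type $\rho$ is safe.

We show by induction on $k$ that every constant $p$ with $S(p)=k$ is safe. Let $Z$ be the set of ground atoms $p\,\bar E$ with $S(p)=k$ and with safe arguments.

A successor of a member of $Z$ has the form $(h\,\bar T)\theta$, where $h\,\bar T$ is a body atom of a clause for $p$. All values of $\theta$ are safe, since local variables have type $\iota$. All predicate constants in $\bar T$ have numbers below $k$, so the terms $T_j\theta$ are safe. If $h$ is a variable or $S(h)<k$, the successor is therefore safe. Otherwise $S(h)=k$, in which case the edge is positive and the successor belongs to $Z$.

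A path from $Z$ thus either stays in $Z$ along positive edges or reaches a safe atom. Hence all members of $Z$ are safe, which completes the induction.

Safe terms are closed under application, so every ground atom is safe. Dependence through negation is therefore well founded, and the recursion defining $\mathrm{rk}$ in Appendix B applies to ground atoms. There are only countably many of them, so their ranks are countable ordinals and form a local stratification. ∎
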